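# Deterministic Calibrated Multiaccuracy with Few Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic predictions are often required to be calibrated, unbiased on a collection of tests, and deterministic. Lu, Noarov, and Roth recently showed that meeting all three requirements to accuracy $\varepsilon$ takes about $\varepsilon^{-8/3}$ samples when there are polynomially many tests. They left open the rate for a constant number of tests and the existence of a polynomial-time learner. We answer both questions by treating calibration as a non-convex constrained learning problem and determining its duality gap. For $m$ tests, the sample complexity is $\varepsilon^{-\alpha_m+o(1)}$, where $\alpha_m=\frac83-\frac{1}{9\cdot2^{m-1}-3}$. The exponent is $5/2$ for one test, $13/5$ for two, and increases with every further test. Already $\log_2\log_2(1/\varepsilon)$ tests force the rate $\varepsilon^{-8/3}$ up to logarithms. We attain this last rate in polynomial time with a merging rule guided by dual variables.

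## I. Introduction

Predicted probabilities inform decisions in medicine, credit, and public policy. Their users expect them to be *calibrated*, meaning that events forecast at 30% occur about 30% of the time. They also expect them to be *multiaccurate*, meaning that their errors are uncorrelated with prescribed tests, such as group memberships or risk scores [1], [2]. Together, these properties yield guarantees for downstream loss minimization and agnostic learning [3], [4].

A third requirement is that identical inputs receive identical predictions. For the stronger notion of multicalibration, this does not change the optimal rate [5], [6]. Calibrated multiaccuracy behaves differently. A single test already requires $\Omega(\varepsilon^{-5/2})$ samples [7], and Lu, Noarov, and Roth [8] proved that determinism has a polynomial cost, the deterministic rate being $\varepsilon^{-8/3}$ up to logarithms.

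Their work ends with two open problems [8, Sec. 8]. First, its optimal learner takes exponential time. Second, its lower bound needs the number of tests $m$ to satisfy $\log m=\Omega(\log(1/\varepsilon))$. For a constant number of real-valued tests, the known bounds are $\Omega(\varepsilon^{-5/2})$ and $\widetilde O(\varepsilon^{-8/3})$.

This paper addresses both problems using an idea of Chamon, Paternain, Calvo-Fullana, and Ribeiro [9]. They observed that, under non-atomic distributions, predictors can be spliced so as to realize any convex combination of their constraint values. A non-convex problem with finitely many constraints can therefore be solved through its dual. In our problem, the dual value corresponds to the exponent $5/2$, and the rest of the exponent comes from a duality gap created by atoms. We determine the exponent of this gap for every $m$.

The upper bounds take three steps. We first give a merging rule that recovers a primal solution from dual variables (Section III-A). We then show that heavy atoms can imitate a non-atomic measure, which bounds the *duality gap* (Section III-B). Next, we bound the *empirical gap* incurred by working with samples (Section III-C). A matching lower bound (Section III-D) and a polynomial-time algorithm (Section IV) complete the paper.

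## II. A (Calibrated) Learning Primer

### A. Calibrated multiaccuracy

Let $(x,y)$ follow an unknown distribution with $y\in[0,1]$, and write $\mu(x)=\mathbb E[y\mid x]$. The learner knows $m$ tests $g_1,\dots,g_m$ with values in $[-1,1]$. For a predictor $p$ taking finitely many values in $[0,1]$, let

$$
\operatorname{err}(p)=\max\Big\{\sum_v\big|\mathbb E[(y-v)\,\mathbb I(p(x)=v)]\big|,\ \max_j\big|\mathbb E[g_j(x)(y-p(x))]\big|\Big\}.
$$

The first term is the expected calibration error and the second is the multiaccuracy error.

**Definition 1.** The *deterministic sample complexity* $n^\star(m,\varepsilon)$ is the least $n$ with the following property. For every domain and every $m$ tests on it, some learner uses $n$ independent samples and, under every distribution, returns a function $p$ with $\operatorname{err}(p)\le\varepsilon$ with probability at least $2/3$.

The learner may randomize during training, but its output is a fixed function. Throughout, $\varepsilon\le1/2$.

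### B. Bucketing as a constrained problem

Calibrating $K$ distinct values costs about $K/\varepsilon^2$ samples. We therefore want to group preliminary predictions into few buckets without losing multiaccuracy.

Let $\nu$ be a measure of mass at most one on points $z=(v,g)\in[0,1]\times[-1,1]^m$. Here $v$ is a preliminary prediction and $g$ is a vector of test values. Denote the centroid of a set $S$ by $z_S=(v_S,g_S)$. The *bias* of a bucket $S$ and of a partition $\mathcal P$ are

$$
b(S)=\int_S(v-v_S)(g-g_S)\,d\nu,\qquad b(\mathcal P)=\sum_{S\in\mathcal P}b(S),
$$

where null sets have zero bias. Thus $b(\mathcal P)\in\mathbb R^m$ is the change in the test correlations when each $v$ is replaced by its bucket average.

Call $u(z,z')=(v'-v)(g'-g)$ the *chord* of $z$ and $z'$. For disjoint sets, the law of total covariance gives

$$
b(S\cup S')=b(S)+b(S')+\frac{\nu(S)\nu(S')}{\nu(S)+\nu(S')}\,u(z_S,z_{S'}).\tag{1}
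$$

The bucketing problem and its dual are

$$
P^\star=\inf_{|\mathcal P|\le K}\|b(\mathcal P)\|_\infty,\qquad
D^\star=\sup_{\|\theta\|_1\le1}\ \inf_{|\mathcal P|\le K}\theta^\top b(\mathcal P).
$$

The dual is easy to bound. Given $\theta$, cut the range of $v+\theta^\top g$ into $K$ intervals of length $3/K$. Since $\operatorname{Cov}(v,\theta^\top g)\le\frac14\operatorname{Var}(v+\theta^\top g)$ in each bucket, $D^\star\le\frac9{16}K^{-2}$.

By separation and Carathéodory's theorem, some convex combination of $m+1$ bias vectors then has norm at most $K^{-2}$. When $\nu$ is non-atomic, Lyapunov's convexity theorem splices these partitions into one with $(m+1)K$ buckets and that same bias, as in [9]. Atoms can prevent this.

**Example 1.** Let $\nu$ be uniform on the $Q^3$ points

$$
v=\frac{i}{4Q}+\frac{j}{16Q^3},\qquad g=\Big(\frac iQ,\frac j{Q^2}\Big),\qquad 0\le i<Q,\quad 0\le j<Q^2 .
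$$

No bucket has negative bias in the first coordinate, and a bucket containing two values of $i$ contributes $\Omega(Q^{-5})$. If there is no such bucket, using only $K=\lfloor Q^3/2\rfloor$ buckets contributes $\Omega(Q^{-5})$ to the second coordinate (see Appendix E). Hence $P^\star=\Omega(K^{-5/3})$, although $D^\star\le K^{-2}$.

## III. Deterministic Dual Learning

Example 1 turns out to be the worst case for two tests. To state the general result, let

$$
\beta_m=\frac{3\cdot2^{m-1}-1}{2^m-1},\qquad
\alpha_m=2+\frac1{\beta_m}=\frac83-\frac1{9\cdot2^{m-1}-3}.
$$

**Theorem 1.**

*(a) There is an absolute constant $c>0$ such that $n^\star(m,\varepsilon)\ge c\,6^{-m}\varepsilon^{-\alpha_m}$ for all $m\ge1$ and $\varepsilon\le4^{-m}/320$. This holds even for binary labels and a known marginal distribution.*

*(b) For every $m\ge1$ and $\eta>0$, there is a constant $C_{m,\eta}$ such that $n^\star(m,\varepsilon)\le C_{m,\eta}\,\varepsilon^{-\alpha_m-\eta}$.*

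Before turning to the proof, we distinguish three regimes.

1. *One test.* Since $\alpha_1=5/2$, the exponent of the known lower bound is attained by a deterministic predictor.
2. *A fixed number of tests.* The exponents $13/5,\ 29/11,\ 61/23,\dots$ lie strictly between $5/2$ and $8/3$. Neither previously known bound is tight for any fixed $m\ge2$.
3. *A growing number of tests.* Adding tests cannot make the problem easier. Taking $m=\lceil\log_2\log_2(1/\varepsilon)\rceil$ in (a) therefore gives $n^\star=\Omega(\varepsilon^{-8/3}/\log^3(1/\varepsilon))$ for that many tests or more.

### A. The dual merging rule

Suppose that $\nu$ has finite support, divided into $B$ *cells*. Order each cell lexicographically, with $v$ first. A *run* of a partition is a maximal sequence of consecutive points of a cell that lie in the same bucket.

Fix a potential $\Psi:\mathbb R^m\to\mathbb R$ and an integer $K\ge1$. The *merging rule* starts from singletons and proceeds as follows.

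- A bucket of mass at least $1/K$ is immediately *retired*, that is, kept for the output and removed from the order.
- While there are more than $K$ adjacent pairs of unretired buckets, counted over all cells, merge the pair that minimizes the resulting $\Psi(b(\mathcal P))$.

The gradient of $\Psi$ plays the role of the dual variable, as in potential methods for vector balancing [10].

**Proposition III.1.** *Let $\|\cdot\|$ be a norm and let $\Psi$ be differentiable, with*

$$
|\nabla\Psi(b)^\top u|\le\|u\|,\qquad \Psi(b+u)\le\Psi(b)+\nabla\Psi(b)^\top u+\kappa\|u\|^2 .
$$

*Suppose that each cell $C$ admits $\ell_C>0$ such that*

$$
|v-v'|\le\ell_C\quad\text{and}\quad\ell_C\|g-g'\|\le1\qquad\text{for all }z,z'\in C.\tag{2}
$$

*Then the merging rule returns a partition with at most $3K+B$ runs and*

$$
\Psi(b(\mathcal P))\le\Psi(0)+\frac{B^2}{K^2}\Big(1+\frac\kappa K\Big).
$$

*Proof.* See Appendix A. ∎

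### B. The duality gap

With one cell, Proposition III.1 gives a bias of order $K^{-3/2}$. To do better, we need to adjust the bias by much less than the effect of one merge. Non-atomicity would provide such adjustments. The next lemma obtains them from atoms, at the price of a fixed offset.

In this subsection and its appendices, $K=H^D$ for integers $D>12m+40$ and $H$. Implicit constants depend only on $m$ and $D$, and $H$ is sufficiently large.

**Lemma III.1.** *Take two collections of $H^6$ sets each, all disjoint and with masses in $[1/K,2/K]$. From each collection one can form $H^5$ disjoint "copies," each a union of $O(1)$ of its sets, so that the following holds. Let $u$ be the chord of the centroids of the first copy from each collection. There is $t_0=O(H^2/K)$ such that, for every $\lambda\in[0,H^5/(4K)]$, some grouping of the copies into buckets changes their total bias by*

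$$
(t_0+\lambda)\,u+O(K^{-2}).
$$

*Proof.* See Appendix B. ∎

The lemma moves the bias only in the direction of $u$, so it helps only if chords point in all directions. When they do not, some combination of the tests is nearly monotone in $v$. Cutting each cell into $O(H)$ pieces then shrinks all chords by a factor of order $H$, and shrinks them by order $H^2$ in the monotone direction. Iterating this alternative produces the exponent $\beta_m$. The iteration resembles facial reduction [11], whose error bounds also have exponents that halve at each stage [12].

We also need the partition to have a short description. Say that a partition of a finite set $\mathcal Z\subset[0,1]\times[-1,1]^m$ has *complexity at most $k$* if it is reached from $\{\mathcal Z\}$ in at most $k$ operations. An operation either splits one part by a hyperplane or merges two parts.

**Proposition III.2.** *Every probability measure on $\mathcal Z$ admits a partition of complexity $O(K)$ with*

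$$
\|b(\mathcal P)\|_\infty=O\big(K^{-\beta_m+(2m+4)/D}\big).
$$

*Proof.* See Appendix C. ∎

### C. The empirical gap

Assume without loss of generality that $1/\varepsilon$ is an integer. Rounding the tests to multiples of $\varepsilon$ changes the error by at most $\varepsilon$. We consider predictors that depend only on the rounded tests. We may thus take the domain $\mathcal X$ to be the $\varepsilon$-grid in $[-1,1]^m$, with $g_j(x)=x_j$. Let $\Gamma=\{0,\varepsilon,\dots,1\}$ and $\mathcal Z=\Gamma\times\mathcal X$.

**Proposition III.3.** *Let $\mathfrak P$ be a family of partitions of $\mathcal Z$ with at most $k$ parts each. Suppose that every probability measure on $\mathcal Z$ admits $\mathcal P\in\mathfrak P$ with $\|b(\mathcal P)\|_\infty\le\varepsilon$. Set*

$$
\Lambda=\log|\mathfrak P|+k\log(2/\varepsilon)+\log(2m).
$$

*Then $O(\Lambda\varepsilon^{-2}\log(1/\varepsilon))$ samples suffice to learn a deterministic $p$ with $\mathbb E[\operatorname{err}(p)]=O(\varepsilon)$. The constants are absolute.*

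*Proof.* See Appendix D. ∎

To obtain Theorem 1(b), choose $K=O(\varepsilon^{-1/(\beta_m-(2m+4)/D)})$ so that the bias in Proposition III.2 is at most $\varepsilon$. Hyperplanes induce $|\mathcal Z|^{O(m)}$ splits of $\mathcal Z$. The family of partitions of complexity $O(K)$ therefore has $\Lambda=O(K\log(1/\varepsilon))$. Apply Proposition III.3 and Markov's inequality, rescale $\varepsilon$ by a constant, and take $D$ large in terms of $m$ and $\eta$.

### D. The converse

Theorem 1(a), proved in Appendix E, extends Example 1 to $m$ digits. The first test forbids any bucket from mixing values of the first digit. Given this, the second test forbids mixing values of the second digit, and so on. The last test forces most points into singleton buckets. Calibration then requires estimating their means individually.

## IV. A Polynomial-Time Algorithm

The learner behind Theorem 1(b) maintains weights over exponentially many partitions. At the rate $\varepsilon^{-8/3}$, it is enough to consider partitions that depend only on $v$ and have few runs, and these can be handled efficiently.

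> **Algorithm 1: Calibration by dual merging**
>
> 1. Set $K=\lceil(36\log(2m)/\varepsilon^2)^{1/3}\rceil$ and $\gamma=\sqrt{K^3\log(2m)}$.
> 2. Learn a preliminary predictor $q:\mathcal X\to\Gamma$ as in Appendix D. As auditors, use $\pm g_j$ and all sign sequences on $\Gamma$ with at most $3K+1$ runs.
> 3. On a fresh sample, record the mass and the average test vector of each level set of $q$.
> 4. Apply the merging rule to these level sets, with one cell and $\Psi(b)=\gamma^{-1}\log\sum_j2\cosh(\gamma b_j/2)$. Attach unobserved levels to a neighboring run.
> 5. On each bucket, predict the empirical average of $q$, rounded to $\Gamma$.

**Theorem 2.** *For every $m$ and $\varepsilon$, Algorithm 1, run with $\varepsilon$ divided by an absolute constant, returns a deterministic $p$ with $\operatorname{err}(p)\le\varepsilon$ with probability at least $2/3$. It uses*

$$
O\Big(\big[\varepsilon^{-8/3}\log^{1/3}(2m)+\varepsilon^{-2}\log(2m)\big]\log^2(1/\varepsilon)\Big)
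$$

*samples. Training and evaluating $p$ take $\operatorname{poly}(m,1/\varepsilon)$ elementary real operations and test evaluations.*

*Proof.* Apply Proposition III.1 with the norm $\frac12\|\cdot\|_\infty$, $B=\ell_C=1$, and $\kappa=\gamma/2$. Since $\frac12\|b\|_\infty\le\Psi(b)$,

$$
\|b(\mathcal P)\|_\infty\le\frac{2\log(2m)}\gamma+\frac2{K^2}+\frac\gamma{K^3}\le6\sqrt{\frac{\log(2m)}{K^3}}\le\varepsilon .
$$

Replacing each level set by its centroid does not change the bias of a partition determined by $v$. At most $|\Gamma|^{2(3K+1)}$ partitions of $\Gamma$ have $3K+1$ or fewer runs. Proposition III.3 and Markov's inequality give the sample bound.

For the running time, only the exponential weights in step 2 need attention. The weight of a sign sequence $\sigma$ has the form $\prod_{v\in\Gamma}e^{\sigma(v)R(v)}$. Dynamic programming over the position, the current sign, and the number of runs computes the total weight and the weighted mean of each $\sigma(v)$. Together with the $2m$ weights of $\pm g_j$, these are all the quantities used in Appendix D. The output stores them for each round, along with the seeds and the bucket table. ∎

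**Corollary 1.** *If $\log_2\log_2(1/\varepsilon)\le m\le\operatorname{poly}(1/\varepsilon)$, then $n^\star(m,\varepsilon)=\widetilde\Theta(\varepsilon^{-8/3})$, and this rate is attained in polynomial time.*

## V. Conclusion

We traced the cost of determinism in calibrated multiaccuracy to the duality gap of a bucketing problem. Determining this gap gave the exact sample complexity exponent for every fixed number of tests. The dual merging rule also gave a polynomial-time learner at the rate $\varepsilon^{-8/3}$. Two refinements remain for fixed $m$. Our bounds match only up to a factor $\varepsilon^{-o(1)}$, and the learner attaining $\alpha_m$ is not efficient.

## Appendix A. Proof of Proposition III.1: The Merging Rule

**One merge.** Suppose there are $k>K$ adjacent pairs, and let $\theta=\nabla\Psi(b)$ at the current bias. For a pair $e$ in a cell $C$, let $\omega_e$ be the mass coefficient in (1). Let $\Delta v_e\ge0$ and $\Delta g_e$ be the differences of the centroids. Merging $e$ adds $a_ed_e$ to the bias, where

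$$
a_e=\omega_e\Delta v_e/\ell_C,\qquad d_e=\ell_C\Delta g_e,\qquad\|d_e\|\le1 .
$$

If some $a_e$ vanishes, that merge leaves $\Psi$ unchanged. Otherwise, merging $e$ increases $\Psi$ by at most $a_e(\theta^\top d_e+\kappa a_e)$. Averaging with weights $1/a_e$ bounds the smallest increase by

$$
\frac{\sum_e\theta^\top d_e+\kappa\sum_ea_e}{\sum_e1/a_e}.\tag{3}
$$

The $d_e$ telescope within each cell, so $\sum_e\theta^\top d_e\le B$. Likewise, $\sum_e\Delta v_e/\ell_C\le B$. Each $\omega_e$ is at most the mass of its left bucket, so $\omega_e\le1/K$ and $\sum_e\omega_e\le1$.

Hence $\sum_ea_e\le B/K$, and Cauchy–Schwarz gives $\sum_e\sqrt{a_e}\le\sqrt B$. By Jensen's inequality, $\sum_e1/a_e\ge k^3/B$. Thus (3) is at most $B^2(1+\kappa/K)/k^3$.

Each merge decreases $k$, and $\sum_{k>K}k^{-3}\le K^{-2}$. This proves the bound on $\Psi$.

**Runs.** At most $K+B$ unretired buckets remain, and each is a run among the unretired points. Reinsert the retired buckets in reverse order of retirement. There are at most $K$ of them. Each was consecutive among the points present when it was retired, so reinserting it adds at most two runs. ∎

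## Appendix B. Proof of Lemma III.1: Imitating a Non-Atomic Measure

**Copies.** We use the sunflower lemma [13]: among more than $s!(r-1)^s$ distinct sets of size $s$, there are $r$ whose pairwise intersections all coincide. Its use for producing equal subset sums goes back to [14].

Let $r=H^5$ and $s=3D(m+2)+1$. The *moments* of a set $S$ are

$$
(M_0,M_1,M_2)=\int_S(1,v,g)\,d\nu\in[-1,1]^{m+2}.
$$

Cover this cube by $O(H^{3D(m+2)})$ cubes of side $K^{-3}$. Each collection has $\Omega(H^{6s})$ subfamilies of size $s$, so the unions of $\Omega(H^{5s+1})$ of them have moments in one small cube. For large $H$, these subfamilies contain a sunflower with $r$ members. Removing the common intersection leaves $r$ disjoint, non-empty subfamilies.

Their unions are the copies. They have masses between $1/K$ and $2s/K$, and their moments agree to within $K^{-3}$.

We have $b(S)=\int_Svg\,d\nu-M_1M_2/M_0$, and the first term is additive in $S$. The function $M_1M_2/M_0$ has bounded derivatives on the convex cone $\{0\le M_1\le M_0,\ \|M_2\|_\infty\le M_0,\ M_0>0\}$. When computing the effect of a grouping, we may therefore give every copy the moments of the first copy in its collection. The total error is $O(rK^{-3})=O(K^{-2})$.

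**Switches.** Let $a$ and $a'$ be the masses of the two first copies, and let $\rho=a/a'=\Theta(1)$. By (1), grouping one copy of the first kind with $j$ of the second adds $f(j)u$ to the bias, where

$$
f(j)=\frac{jaa'}{a+ja'}=a-\frac{a\rho}{j+\rho}.
$$

Put $\delta_0=f(1)\ge1/(2K)$. For $1\le d\le D$, put

$$
\delta_d=\Big|\sum_{i=0}^d(-1)^i\binom di f(H+i)\Big|=\frac{a\rho\,d!}{\prod_{i=0}^d(H+\rho+i)}=\Theta\big(H^{-d-1}/K\big).
$$

The even and odd terms of this sum describe two lists of $2^{d-1}$ buckets. A *switch of order $d$* is a stock of $O(H)$ copies that can be arranged according to either list, with unused copies left alone. Moving a switch from its lower to its higher position adds $\delta_du$.

For each $d$, reserve $\lceil\delta_{d-1}/\delta_d\rceil=O(H^2)$ switches of order $d$. They use $O(H^3)\le r/2$ copies in total. With all switches low, they add $t_0u$ for some $t_0=O(H^2/K)$.

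Finally, expand $\lambda$ greedily as $\sum_{d=0}^Dn_d\delta_d$ with integers $n_d\ge0$, leaving a remainder below $\delta_D=O(K^{-2})$. Then $n_0\le r/2$, and $n_d\le\delta_{d-1}/\delta_d$ for $d\ge1$. Form $n_0$ buckets with one copy of each kind, and raise $n_d$ switches of each order $d$. ∎

## Appendix C. Proof of Proposition III.2: The Duality Gap

We describe one round. It uses $O(K)$ operations, sets aside mass at most $K^{-1/4}$, and partitions the rest with the claimed bias. This suffices because the bias is homogeneous in $\nu$. Indeed, we can renormalize the part set aside and repeat. After eight rounds, the remaining mass is at most $K^{-2}$ and can form a single bucket.

The lexicographic order on the finite set $\mathcal Z$ is induced by a linear functional, so cutting out a consecutive sequence of points takes $O(1)$ operations. Begin by making each point of mass at least $1/K$ a singleton bucket. Define $A$ by

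$$
A^{1-2^{-m}}=\sqrt K/H^m,\qquad\text{so that}\qquad A\ge K^{\beta_m-1}H^{-2m}.\tag{4}
$$

**Refinement.** We maintain an invertible matrix $T$ and cells that satisfy (2) for the norm $\|T\cdot\|_2$. Initially, $T=I/(2\sqrt m)$ and there is one cell, with $\ell_C=1$. In each cell, use the local coordinates $t=v/\ell_C$ and $h=\ell_CTg$. For two points of a cell,

$$
|\Delta t|\le1,\qquad\|\Delta h\|_2\le1,\qquad Tu(z,z')=\Delta t\,\Delta h .
$$

At each iteration, cover every cell by $O(H^{3m+3})$ disjoint boxes of side $H^{-3}$ in its local coordinates. Set aside the boxes of mass less than $H^7/K$. Let $W$ be the span of the left singular vectors of $T$ whose singular values are less than $A$. Stop unless some unit vector $\theta\in W$ satisfies

$$
\theta^\top Tu(z,z')>-H^{-2}\quad\text{for all remaining }z,z'\text{ in a common cell}.\tag{5}
$$

If there is such a $\theta$, cut each cell into at most $3H$ slabs on which $t+\theta^\top h$ varies by at most $1/H$. Within a slab, (5) gives

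$$
(\Delta t)^2+(\theta^\top\Delta h)^2=(\Delta t+\theta^\top\Delta h)^2-2\Delta t\,\theta^\top\Delta h\le4H^{-2}.
$$

Take the slabs as the new cells, with

$$
\ell'=\frac{2\ell_C}H,\qquad T'=\frac H6\big(I+(H-1)\theta\theta^\top\big)T .
$$

Condition (2) is preserved, since $|\Delta v|\le\ell'$ and $\ell'\|T'\Delta g\|_2\le\frac13(\|\Delta h\|_2+H|\theta^\top\Delta h|)\le1$.

**Number of cells.** Let $\tau_1\le\dots\le\tau_m$ be the singular values of $T$, and set

$$
\Phi=\prod_{i=1}^m\max(1,A/\tau_i)^{2^{-i}}\ge1 .
$$

Initially, $\Phi=O(\sqrt K/H^m)$. A refinement decreases no singular value. Hence $\Phi$ never increases, and $\dim W$ changes at most $m$ times.

Consider a refinement that leaves $\dim W=j$ unchanged. The matrix $I+(H-1)\theta\theta^\top$ preserves $W$, is the identity on $W^\perp$, shortens no vector, and has determinant $H$. Therefore $\tau_i'=(H/6)\rho_i\tau_i$ for $i\le j$, where $\rho_i\ge1$ and $\prod_{i\le j}\rho_i=H$. This refinement divides $\Phi$ by at least

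$$
(H/6)^{1-2^{-j}}H^{2^{-j}}\ge H/6 .
$$

After $J$ refinements, we thus have $(H/6)^{J-m}=O(\sqrt K/H^m)$. For large $H$, this forces $J\le D$ and $H^J=O(\sqrt K)$. The procedure therefore stops with $B\le(3H)^J=O(\sqrt K)$ cells.

It uses $O(\sqrt KH^{3m+3})=O(K)$ operations. The mass it sets aside is $O(H^{3m+10}/\sqrt K)$, which is at most $K^{-1/4}$ because $D>12m+40$.

**Chords in all directions.** Skip this step if $W=\{0\}$. Otherwise, let $\Pi$ be the orthogonal projection onto $W$. Since (5) fails for every unit $\theta\in W$, the convex hull of the vectors $\Pi Tu(z,z')$ contains the ball of radius $H^{-2}$ in $W$.

Apply Carathéodory's theorem to $\pm H^{-2}e$ for each $e$ in an orthonormal basis of $W$. This selects $O(1)$ pairs whose projected chords have support function at least $H^{-2}/\sqrt m$ on the unit sphere of $W$.

Each remaining box has mass at least $H^7/K$, and its points have mass less than $1/K$. We can therefore give each endpoint of each selected pair its own $H^6$ chunks from its box. These chunks are consecutive within the box, pairwise disjoint, and have masses in $[1/K,2/K]$.

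Apply Lemma III.1 to each pair, obtaining a chord $u_i$ and an offset $t_{0,i}$. The centroids of the copies lie in the boxes of the endpoints, so $Tu_i$ differs by $O(H^{-3})$ from the image under $T$ of the selected chord. Consequently, $\|Tu_i\|_2\le1$, and

$$
\operatorname{conv}\{\Pi Tu_i\}\ \text{contains the ball of radius }H^{-2}/(2\sqrt m)\text{ in }W.\tag{6}
$$

Each copy $S$ lies in one box, so $\|Tb(S)\|_2=O(H^{-6}/K)$. There are $O(H^5)$ copies.

**Cancellation.** Apply Proposition III.1 to the cells with the copies removed, using

$$
\Psi(b)=\big(\|Tb\|_2^2+K^{-2}\big)^{1/2},\qquad\kappa=K/2.
$$

Since $B^2=O(K)$, this gives $O(K)$ runs and a bias $b_1$ with $\|Tb_1\|_2=O(1/K)$.

Let $b_0$ be the sum of $b_1$, the biases of all copies, and $\sum_it_{0,i}u_i$. Then $\|Tb_0\|_2=O(H^2/K)$. By (6), there are $\lambda_i\ge0$ with $\sum_i\lambda_i=O(H^4/K)$ such that

$$
w=T\Big(b_0+\sum_i\lambda_iu_i\Big)\in W^\perp,\qquad\|w\|_2=O(H^4/K).
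$$

If $W=\{0\}$, this holds with an empty sum.

For large $H$, each $\lambda_i$ lies in the range of Lemma III.1. Grouping the copies accordingly gives a total bias of $T^{-1}w+O(K^{-2})$. Since $w\in W^\perp$, we have $\|T^{-1}w\|_2\le\|w\|_2/A$. By (4), the bias is $O(H^{2m+4}K^{-\beta_m})$. The runs, chunks, and groupings take $O(K)$ further operations. ∎

## Appendix D. Proof of Proposition III.3: The Empirical Gap

Let $\mathcal A$ be the set of *auditors* $a(v,x)$, consisting of the functions $\pm x_j$ and all $\{\pm1\}$-valued functions that are constant on the parts of some $\mathcal P\in\mathfrak P$. Then $\log|\mathcal A|=O(\Lambda)$. Put $L=\log(1/\varepsilon)$ and draw three independent samples, each of size $n=\lceil\Lambda L/\varepsilon^2\rceil$.

We first construct a deterministic $q:\mathcal X\to\Gamma$ such that

$$
\mathbb E\max_{a\in\mathcal A}\ \mathbb E_{x}\big[a(q(x),x)(\mu(x)-q(x))\big]=O(\varepsilon).\tag{7}
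$$

This construction follows the derandomization method of Noarov and Roth [6]; see also [15]. We include it because Theorem 2 uses its explicit form.

**Confidence intervals.** Suppose $x$ appears $n_x\ge1$ times in the first sample, with average label $\bar y_x$. Set

$$
r_x=\sqrt{L/n_x},\qquad I_x=\{v\in\Gamma:|v-\bar y_x|\le r_x+\varepsilon\}.
$$

For unobserved $x$, set $r_x=1$ and $I_x=\Gamma$. Call $x$ *valid* if it is unobserved or $|\bar y_x-\mu(x)|\le r_x$. By Hoeffding's inequality, the expected mass of invalid points is at most $2\varepsilon^2$. For valid $x$, we have $\min I_x\le\mu(x)\le\max I_x$, and $|\mu(x)-v|\le2r_x+\varepsilon$ for all $v\in I_x$.

**Online updates.** Run exponential weights [16] over $\mathcal A$ on the second sample. In round $i$, let $c_i(v,x)\in[-1,1]$ be the weighted average of the auditors. For each $x$, define a distribution $\pi_i(x)$ on $I_x$ by the usual hedging rule [17].

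- If $c_i(\min I_x,x)\le0$, predict $\min I_x$.
- Otherwise, if $c_i(\max I_x,x)\ge0$, predict $\max I_x$.
- Otherwise, mix two adjacent values at a sign change so that $c_i$ has mean zero.

In all three cases, $\mathbb E_{v\sim\pi_i(x)}[c_i(v,x)(\mu(x)-v)]\le\varepsilon$ for valid $x$.

Auditor $a$ receives the gain $\mathbb E_{v\sim\pi_i(x_i)}[a(v,x_i)(y_i-v)]\in[-1,1]$. Exponential weights has regret $O(\sqrt{n\Lambda})$. The gains minus their conditional means are bounded martingale differences, so the expected maximum over $\mathcal A$ of their absolute sums is also $O(\sqrt{n\Lambda})$. With $\bar\pi=\frac1n\sum_i\pi_i$, we obtain

$$
\mathbb E\max_a\ \mathbb E_{x,\,v\sim\bar\pi(x)}[a(v,x)(\mu(x)-v)]\le\varepsilon+2\varepsilon^2+O\big(\sqrt{\Lambda/n}\big).\tag{8}
$$

**Splicing.** Divide $\mathcal X$ into *segments*: the individual points of the first sample, and the maximal lexicographic intervals of unobserved points. For each segment $S$, independently draw a uniform round $i_S$ and a uniform $U_S\in(0,1)$. For $x\in S$, let $q(x)$ be the $U_S$-quantile of $\pi_{i_S}(x)$. Over these seeds, $q(x)$ has law $\bar\pi(x)$.

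Clip $\mu(x)-v$ to $[-2r_x,2r_x]$. This changes the left-hand sides of (7) and (8) by $O(\varepsilon)$. Given the samples, each clipped correlation in (7) is a sum of independent terms, one per segment, whose mean is the corresponding clipped correlation in (8). The term of $S$ is bounded by $2\Pr(S)r_S$, where $r_S$ is the common value of $r_x$ on $S$. The expected maximal deviation is therefore $O(\sqrt{\Lambda V})$, where $V=\sum_S\Pr(S)^2r_S^2$.

Since $\mathbb E[\mathbb I(n_x\ge1)/n_x]\le2/(n\Pr(x))$, the observed points contribute at most $2L/n$ to $\mathbb EV$. The other segments contribute the probability that two fresh points fall in the same unobserved interval. Such points are adjacent among all $n+2$ points when ties are broken at random, which has probability $2/(n+2)$. Hence $\mathbb EV=O(L/n)$, and (7) follows.

**Bucketing.** Let $\nu$ be the empirical law of $(q(x),x)$ on the third sample. Choose $\mathcal P\in\mathfrak P$ with $\|b(\mathcal P)\|_\infty\le\varepsilon$. Let $\varphi$ equal $v_S$, rounded to $\Gamma$, on each part $S$, and zero on null parts. Output $p(x)=\varphi(q(x),x)$.

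Let $a$ be either $\pm x_j$ or $\sigma\circ\varphi$ for some $\sigma:\Gamma\to\{\pm1\}$. Then $a\in\mathcal A$, and by construction $|\int a\,(v-\varphi)\,d\nu|\le2\varepsilon$. There are $e^{O(\Lambda)}$ possible pairs $(a,\varphi)$. By Hoeffding's inequality, the largest difference between these integrals and their population values has expectation $O(\varepsilon)$.

Finally, $\operatorname{err}(p)$ is the maximum of $\mathbb E[a(q(x),x)(y-p(x))]$ over these auditors. Writing $y-p=(y-q)+(q-p)$ and using (7) completes the proof. ∎

## Appendix E. Proof of Theorem 1(a): The Converse

**Construction.** Let $\varepsilon'=320\cdot4^m\varepsilon\le1$ and $Q=(\varepsilon')^{-1/(3\cdot2^{m-1}-1)}$. Define

$$
k_l=\big\lfloor Q^{2^{m-1-l}}\big\rfloor\ \ (l<m),\qquad k_m=\big\lfloor Q^{2^{m-1}}\big\rfloor,\qquad N_l=k_1\cdots k_l,\qquad N=N_m .
$$

Then $2^{-m}Q^{2^m-1}\le N\le Q^{2^m-1}$, and $N_lk_l\le Q^{2^{m-1}}$ for $l<m$. With $s_l=4^{-l}/N_l$, it follows that

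$$
s_l/k_l\ge320N\varepsilon\quad(l<m),\qquad s_m/k_m\ge320\varepsilon .\tag{9}
$$

Let $x$ be uniform on $\prod_l\{0,\dots,k_l-1\}$, and let $g_l(x)=x_l/k_l$. For unknown signs $\xi_x\in\{\pm1\}$, let $y$ be Bernoulli with mean

$$
\mu(x)=\frac14+\sum_ls_lx_l+20\varepsilon\,\xi_x\in\Big[\frac15,\frac45\Big].
$$

Suppose that $x$ and $x'$ first differ in digit $l$. The later digits change $\mu$ by at most $s_l/3$, and the signs change it by at most $40\varepsilon\le s_l/6$. Hence

$$
(\mu(x)-\mu(x'))(g_l(x)-g_l(x'))\ge\frac{s_l}{2k_l}.\tag{10}
$$

**Most points are singletons.** Suppose $\operatorname{err}(p)\le\varepsilon$, and let $\bar p=\mathbb E[y\mid p(x)]$. Calibration gives $\mathbb E|p-\bar p|\le\varepsilon$. Summing over the level sets $S$ of $p$, we therefore have for every $l$

$$
2\varepsilon\ge\mathbb E[g_l(\mu-\bar p)]=\sum_S\frac1{N|S|}\sum_{\{x,x'\}\subseteq S}(\mu(x)-\mu(x'))(g_l(x)-g_l(x')).\tag{11}
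$$

We claim that the first $m-1$ digits are constant on every level set. Assume this for the digits before some $l<m$. By (10), every term in (11) is then non-negative. If digit $l$ were not constant on some $S$, at least $|S|-1\ge|S|/2$ of its pairs would differ in that digit. By (9), this set alone would contribute at least $s_l/(4Nk_l)\ge80\varepsilon$, a contradiction.

Now take $l=m$. All pairs in a level set first differ in the last digit, so (9)–(11) give

$$
2\varepsilon\ge\frac{80\varepsilon}N\sum_S(|S|-1).
$$

At most $2\sum_S(|S|-1)\le N/20$ points therefore lie in level sets that are not singletons.

**Estimation.** Estimate $\xi_x$ by the sign of $p(x)-\frac14-\sum_ls_lx_l$. On a singleton, $\bar p(x)=\mu(x)$, so a wrong sign contributes at least $20\varepsilon/N$ to the calibration error. At most $N/20$ singletons can thus be wrong.

A successful predictor consequently misestimates at most a fraction $1/10$ of the signs. A learner that succeeds with probability $2/3$ misestimates an expected fraction of at most $2/5$.

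Flipping one sign changes the law of $n$ samples by a Kullback–Leibler divergence of at most $10^4n\varepsilon^2/N$. By Assouad's lemma and Pinsker's inequality [18], every estimator has, for some $\xi$, an expected fraction of errors of at least

$$
\frac12\Big(1-\sqrt{5000\,n\varepsilon^2/N}\Big).
$$

Hence $n\ge N/(125000\,\varepsilon^2)$. Since $1/\beta_m\le2/3$,

$$
N\ge2^{-m}(\varepsilon')^{-1/\beta_m}\ge320^{-2/3}\,6^{-m}\,\varepsilon^{-1/\beta_m},
$$

which proves the bound. ∎
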